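# Online Fair Division under Constraints via Single-Agent Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible goods arrive online, and each goes irrevocably to an agent who can feasibly hold it or to charity. We show that, against an oblivious adversary, approximate feasible envy-freeness up to $k$ goods (FEF$k$) among $n$ agents can be obtained from online algorithms for a *single* agent.

For XOS valuations and downward-closed constraints with correlation gap $\kappa$, any $c$-competitive randomized single-agent algorithms yield $\Omega(c/\kappa)$-FEF$k$ in expectation with $k=\lceil\log_2 n\rceil+5$. Here each agent is compared with the bundle she envies most in each run. For submodular valuations and arbitrary downward-closed constraints, deterministic $c$-competitive algorithms yield $(c/4)$-FEF$k$ for all agents at once, with probability $1-\delta$ and $k=O(\log(n/(c\delta)))$.

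For budget constraints with density spread at most $\gamma$, we find the exact limiting factor. With heterogeneous additive valuations and arbitrary agent-specific sizes, the factor $(1-\varepsilon)/(1+\ln\gamma)$ is attainable with probability $1-\delta$ and $k=O(\varepsilon^{-1}\log(n\gamma/(\varepsilon\delta)))$. The factor is optimal as $\varepsilon,\delta\to0$, randomization is necessary, and the order of $k$ is optimal for fixed $\varepsilon$ and $n\ge2$.

## 1 Introduction

Recipients of a stream of resources can rarely hold everything they would like. A pantry has limited shelf space, a laboratory has quotas on each kind of equipment, and a worker cannot take two conflicting shifts. Envy is then measured against those parts of another bundle that the agent could hold herself. Unallocated goods form one more bundle, called *charity* [4].

Cohen, Teh, Goldberg, and Wooldridge [7] introduced the online version of this problem for budget constraints. They showed that deterministic algorithms guarantee nothing in general, and then studied instances in which value per unit of size varies by a factor of at most $\gamma$. For common valuations, common sizes, equal budgets, and vanishingly small goods, they identified the optimal deterministic FEF1 factor as $1/(1+\ln\gamma)$. They asked about arbitrary and agent-specific sizes, and about the power of randomization.

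The number $1/(1+\ln\gamma)$ is also the optimal competitive ratio for filling one knapsack with small items [14]. In their symmetric model, being fair to many agents therefore costs no more than serving one. We ask whether this remains true when agents have unrelated preferences and unrelated constraints.

The obstacle is that two kinds of envy pull in opposite directions. Offering each good to one random agent treats the agents symmetrically, but her refusals may send valuable goods to charity. Passing refused goods to other agents controls charity, but then the stream an agent sees depends on her own earlier decisions. Such feedback invalidates the guarantee of a randomized online algorithm. Our results address this difficulty, always for inputs fixed in advance.

**A reduction for randomized algorithms.** For XOS valuations, we turn any single-agent online algorithms into an allocation algorithm that is fair in expectation (Theorem 5.1). The loss in the factor depends only on the correlation gap, and not on the number of agents or goods. When that gap is bounded, the best factor in our guarantee equals the single-agent competitive ratio up to a constant. For additive values within a factor $\gamma$ under matroid or matching constraints, the optimal factor is $\Theta(1/(1+\ln\gamma))$.

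**A high-probability reduction for deterministic algorithms.** If the single-agent algorithms are deterministic and valuations are submodular, all agents are treated fairly in the same run with high probability (Theorem 6.2). This holds under every downward-closed constraint.

**The frontier for general budget constraints.** The limiting factor $1/(1+\ln\gamma)$, and its version with augmented budgets, extend to heterogeneous additive valuations and arbitrary agent-specific sizes (Theorem 7.1). Unlike the result of [7], ours uses randomization and removes logarithmically many goods. We prove that the general model forces both changes (Theorems 4.1 and 4.2).

## 2 Related Work

**Constrained fair division.** Barman et al. [4] study feasible envy offline under generalized assignment constraints. Our analysis in Section 7 splits goods at a critical density, as their density-domination argument does. Online, [7] gives $1/\gamma$-FEF1 for common valuations and arbitrary sizes. Its guarantee for heterogeneous valuations also depends on the ratios between different agents' values. Biburger, Megow, and Shahkarami [5] study online allocation under eligibility constraints, mainly for identical valuations.

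**Online fair division without constraints.** Neoh and Teh [10] rule out deterministic approximations even for proportionality up to $k$ goods. Chen and Long [6] and Cohen, Teh, and Wooldridge [8] rule out high-probability approximations of EF1.

The closest positive result is Theorem 6.1 of [8]. It shows that the Like rule [3], which gives each good to a random agent who values it, is $(1-\varepsilon)$-EF$k$ with probability $1-\delta$ for $k=O(\varepsilon^{-1}\log(n/\delta))$. That paper shows the logarithm to be necessary for Like. Our Algorithm 2 is Like with bids that depend on past outcomes, and Lemma 6.1 extends the guarantee to such bids. In the budget model, our logarithmic lower bound applies to all algorithms.

**Selection and correlation.** The correlation gap is due to Agrawal et al. [1], and we use a bound of Yan [13]. Alaei [2] reduces multi-buyer auctions to single-buyer problems. Letting agents make tentative claims and then resolving conflicts is familiar from welfare maximization [9]. We also use a standard pairwise independent distribution and Talagrand's inequality [12], whose application to subadditive functions is described by Schechtman [11]. Our contribution is the offer process that combines these tools to control charity without feedback.

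## 3 Preliminaries

There are agents $N=[n]$ and a sequence of goods $G=(g_1,\dots,g_T)$, fixed in advance. Agent $i$ has a monotone valuation $v_i$ with $v_i(\varnothing)=0$ and a nonempty downward-closed family $\mathcal F_i$ of feasible bundles. An algorithm knows these only on the goods that have arrived, and it does not know $T$. It assigns each arrival irrevocably to an agent or to charity $C$, keeping every bundle $A_i$ feasible. The recipients are $N\cup\{C\}$.

A valuation is *XOS* if it is a maximum of nonnegative additive functions. Additive and monotone submodular valuations are XOS, and XOS valuations are subadditive.

### 3.1 Fairness Notions

For $Z\subseteq G$, define

$$f_i(Z)=\max_{S\subseteq Z,\ S\in\mathcal F_i}v_i(S),\qquad f_i^k(Z)=\max_{S\subseteq Z,\ S\in\mathcal F_i}\ \min_{|X|\le k}v_i(S\setminus X).$$

Both functions are monotone, and $f_i$ is subadditive whenever $v_i$ is. Moreover, $f_i^k(Z)\le f_i(Z\setminus X)$ for every $X$ with $|X|\le k$.

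**Definition 3.1.** Let $\alpha\in[0,1]$. An allocation is *$\alpha$-FEF$k$* if $v_i(A_i)\ge\alpha\max_r f_i^k(A_r)$ for every agent $i$, where $r$ ranges over the recipients. An algorithm is *$\alpha$-FEF$k$ in expectation* if, for every agent $i$,

$$\mathbb E[v_i(A_i)]\ge\alpha\,\mathbb E\big[\max_r f_i^k(A_r)\big].$$

The first notion is that of [7]. In the second, it matters that the maximum is inside the expectation. Giving many identical goods to one random agent is envy-free ex ante, but achieves only about $1/n$ under this definition.

### 3.2 Selection Rules

A *selection rule* $P_i$ is an online algorithm for agent $i$ alone. It is shown a subsequence $O$ of $G$ and irrevocably accepts a feasible set $P_i(O)\subseteq O$. Its decisions depend only on the goods shown so far and on a random seed $\omega_i$. For $c\in(0,1]$, it is *$c$-competitive* if

$$\mathbb E[v_i(P_i(O))]\ge c\,f_i(O)\quad\text{for every fixed subsequence }O.$$

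Any algorithm that is $c$-competitive on a class of inputs closed under deleting goods qualifies.

Agent $i$ has *correlation gap* at most $\kappa\ge1$ if $\mathbb E f_i(R)\le\kappa\,\mathbb E f_i(\widetilde R)$ for every random set $R\subseteq G$. Here $\widetilde R$ contains each good independently, with the same marginal probability as $R$.

### 3.3 Budget Instances

In a *budget instance*, valuations are additive, agent $i$ has positive additive sizes $s_i$, and $\mathcal F_i=\{S:s_i(S)\le B_i\}$. Rescaling each agent's sizes, we take $B_i=1$. The *density* of $g$ for $i$ is $\rho_i(g)=v_i(g)/s_i(g)$. The *density spread* is at most $\gamma$ if, for each agent, the positive densities of her individually feasible goods lie within a factor $\gamma$ of each other. The algorithm is told $\gamma$.

With *augmentation* $\beta\ge1$, bundles may have size up to $\beta$, while fairness still refers to the unit budgets. The case $\beta=1$ is the basic model.

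## 4 Limits for Randomized Algorithms

We first determine what a positive result for heterogeneous agents can look like. Even density spread one does not permit a deterministic guarantee.

**Theorem 4.1.** *Fix $n\ge2$, $k\ge0$, $\alpha\in(0,1]$, and $\beta\ge1$. For every randomized online algorithm with augmentation $\beta$, there is a budget instance of density spread $1$ on which its allocation is $\alpha$-FEF$k$ with probability at most*

$$\big(1-2^{-(4k+1)}\big)^{\lfloor n/2\rfloor}.$$

*Hence every deterministic algorithm fails on some instance, and success probability $1-\delta\ge1/2$ requires $2^{4k+1}\ge\lfloor n/2\rfloor/(2\delta)$. For $n=2$, the goods can be arbitrarily small.*

The next theorem adapts the standard ascending-density construction [7, 14] to randomized algorithms and general $k$.

**Theorem 4.2.** *Fix $n\ge1$, $k\ge1$, $\gamma>1$, and $\beta\ge1$. Consider an online algorithm with augmentation $\beta$ on budget instances with common valuations, goods of one common size, and density spread at most $\gamma$.*

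*(a) If it is $\alpha$-FEF$k$ in expectation on all such instances, then $\alpha\le\beta/(1+\ln\gamma)$. If it is $\alpha$-FEF$k$ with probability at least $1-\delta$ on all of them, then $(1-\delta)\alpha\le\beta/(1+\ln\gamma)$.*

*(b) If $\beta=1$ and it is $\alpha$-FEF$k$ with probability at least $1/2$ on all of them, then $k\ge\alpha(\ln\gamma)^2/128$.*

By part (b), a factor of order $1/\ln\gamma$ requires $k=\Omega(\log\gamma)$. Both theorems are proved in Appendix A.

## 5 From Randomized Rules to Fairness in Expectation

We want each agent's rule to see a random sample of the goods, drawn independently of its seed. The sampling rate must be low enough that few agents claim the same good. At the same time, a good that many agents would accept must rarely reach charity. Independent offers do not achieve both: with a constant expected number of claims, even a good wanted by everyone remains unclaimed with constant probability.

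**Offer-Claim** (Algorithm 1) uses offers that are only *pairwise* independent across agents. The agents' actual states determine how the offers are correlated, but never the rate at which they are made.

> **Algorithm 1: Offer-Claim**
>
> Draw independent seeds $\omega_i$ and set $O_i=\varnothing$ for all $i$. When $g_t$ arrives:
>
> 1. Let $\pi_{i,t}$ be the probability that a fresh copy of $P_i$ accepts $g_t$ after being shown a random subsequence containing each $g_s$, $s<t$, independently with probability $1/q_s$. Set $\mu_t=\sum_i\pi_{i,t}$ and $q_t=\max\{1,\lfloor\mu_t/3\rfloor\}$.
> 2. Let $W_t$ be the set of agents whose rule, with seed $\omega_i$ and history $O_i$, would accept $g_t$.
> 3. If $|W_t|>q_t$, form a *committee* from the first $q_t+1$ agents of $W_t$. With probability $1/q_t^2$, offer $g_t$ to the whole committee. Otherwise, offer it to one uniformly random member.
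> 4. Offer $g_t$ independently with probability $1/q_t$ to each agent outside the committee, or to each agent if there is no committee.
> 5. Every agent who receives an offer appends $g_t$ to $O_i$. She *claims* the good if she belongs to $W_t$.
> 6. Give $g_t$ to a uniformly random claimant, or to charity if there is none.

The rules are never told the outcome of step 6. A rule that claims a good continues as though it had received it. Thus $A_i\subseteq P_i(O_i)$, and the allocation is always feasible. The number $q_t$ is a deterministic function of the first $t$ goods. We make no claim about the time needed to compute it.

**Theorem 5.1.** *Suppose that every agent $i$ has an XOS valuation, a downward-closed constraint, correlation gap at most $\kappa_i$, and a $c_i$-competitive randomized selection rule. Let $k=\lceil\log_2 n\rceil+5$. Under Offer-Claim, every agent $i$ satisfies*

$$\mathbb E[v_i(A_i)]\ \ge\ \alpha_i\,\mathbb E\Big[\max\Big\{f_i(A_C),\ \max_{j\in N}f_i^k(A_j)\Big\}\Big]\tag{1}$$

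*with $\alpha_i=c_i/(7(\kappa_i+5))$. In particular, the algorithm is $(\min_i\alpha_i)$-FEF$k$ in expectation.*

*Proof sketch.* Any two agents see independent samples from the same product distribution, although the committees depend on the whole history. Let $\Lambda_i$ be the expected value of $f_i$ on such a sample. Pairwise independence shows that a claim succeeds with probability at least $1/7$, so agent $i$ expects at least $c_i\Lambda_i/7$.

Pairwise independence also bounds the variance of $|W_t|$. It follows that $g_t$ reaches charity with probability at most $1/q_t$, so charity is worth at most $\kappa_i\Lambda_i$ in expectation. Finally, after $k$ removals, the best of the $n$ samples is worth at most $5\Lambda_i$ in expectation. Appendix B gives the details.

Inequality (1) removes no goods from charity. This yields a converse.

**Corollary 5.2.** *Let $\mathcal C$ be a class of single-agent inputs that is closed under deleting goods and has XOS valuations and correlation gap at most $\kappa$. Let $c^*$ be the supremum competitive ratio of randomized rules on $\mathcal C$. Let $\alpha^{\mathrm{opt}}\le1$ be the supremum common factor with which (1) can be guaranteed, for every $n$, when all agents' inputs lie in $\mathcal C$. Then*

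$$\frac{c^*}{7(\kappa+5)}\le\alpha^{\mathrm{opt}}\le2c^*.$$

A downward-closed family is a *$p$-system* if, within every set, any two maximal feasible subsets differ in cardinality by a factor of at most $p$. Matroids are $1$-systems, matchings form $2$-systems, and intersections of $p$ matroids are $p$-systems.

**Corollary 5.3.** *Suppose that each agent has her own $p$-system and an additive valuation whose positive item values lie within a known factor $\gamma$. Then some online algorithm is $\alpha$-FEF$k$ in expectation with*

$$\alpha=\frac1{14p(p+6)(\lfloor\log_2\gamma\rfloor+2)},\qquad k=\lceil\log_2n\rceil+5.$$

*For fixed $p$, this factor is optimal up to a constant.*

**Remark 5.4.** The hypotheses of Theorem 5.1 cannot yield a high-probability guarantee, even for one agent. Present $k+1$ goods of value $1$, possibly followed by $k+1$ goods of value $M$, and forbid bundles that mix the two groups. Choosing a group by a fair coin is $1/2$-competitive, and the correlation gap is at most $2$.

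An algorithm that takes nothing from the first group violates $\alpha$-FEF$k$ on the short input. One that takes something violates it on the long input when $M>(k+1)/\alpha$. So every algorithm fails with probability at least $1/2$ on one of the two.

## 6 From Deterministic Rules to Fairness with High Probability

A deterministic rule keeps its guarantee on every subsequence, however that subsequence was chosen. This allows a simpler algorithm and a guarantee for the realized allocation.

> **Algorithm 2: Bid-Lottery**
>
> Set $O_i=\varnothing$ for all $i$. When $g$ arrives:
>
> 1. Agent $i$ *bids* if her rule, with history $O_i$, would accept $g$.
> 2. Give $g$ to a uniformly random bidder, or to charity if there is none.
> 3. Append $g$ to $O_i$ for the winner and for every agent who did not bid.

Losing bidders behave as though the good had never arrived. Hence $A_i=P_i(O_i)$ and $A_C\subseteq O_i$. It remains to control

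$$L_{ij}=A_j\setminus O_i,$$

the set of goods that $i$ bid for and $j$ won.

Agents $i$ and $j$ are equally likely to win any good for which both bid. However, the bids depend on earlier draws, and the values may span arbitrarily many scales. The next lemma gives a bound that depends on neither the number of scales nor $T$. Weights extend additively to sets.

**Lemma 6.1.** *Run Bid-Lottery with any deterministic rules. Fix agents $i\ne j$, parameters $\eta,\zeta\in(0,1]$ and $\delta\in(0,1/2]$, and a set $H$ of goods that $i$ values positively. Let each weight $b(g_t)\in[0,v_i(g_t)]$ be determined by the draws before round $t$, with $b=0$ outside $H$. Let $u=\max\{v_i(g):g\in O_i\cap H\}$, or $u=0$ if this set is empty.*

*With probability at least $1-\delta$, there is a set $X$ of $O(\eta^{-1}\log(n/(\eta\zeta\delta)))$ goods such that*

$$b(L_{ij}\setminus X)\le(1+\eta)\,b(A_i)+\zeta u.$$

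**Theorem 6.2.** *Suppose that every agent has a monotone submodular valuation, an arbitrary downward-closed constraint, and a deterministic $c$-competitive rule. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, Bid-Lottery returns an $\alpha$-FEF$k$ allocation with*

$$\frac1\alpha=\frac1c+2+\varepsilon,\qquad k=O\Big(\frac1\varepsilon\log\frac n{c\varepsilon\delta}\Big).$$

*For additive valuations, one can take $1/\alpha=1/c+1+\varepsilon$.*

The proofs are in Appendix C. Taking $\varepsilon=1$ gives $\alpha\ge c/4$. As an example, greedy selection is $1/p$-competitive for binary additive values under a $p$-system, so the resulting factor is $1/(p+1+\varepsilon)$.

## 7 The Frontier for Heterogeneous Valuations and Arbitrary Sizes

For budgets, we can remove the additive loss in $1/\alpha$. That loss arises because a feasible subset of $A_j$ can combine dense goods that agent $i$ lost with less dense goods that she refused. We therefore design a rule under which these two parts are charged to disjoint parts of her own bundle.

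Let

$$\alpha^*=\min\Big\{1,\frac{\beta}{1+\ln\gamma}\Big\},\qquad \eta=\frac\varepsilon3.$$

For a bundle $A$ of agent $i$, let $V_A(x)=v_i(\{g\in A:\rho_i(g)\le x\})$.

> **Algorithm 3: Density-Cap (the rule of agent $i$)**
>
> With current bundle $A$, accept $g$ if and only if $v_i(g)>0$, $s_i(g)\le\eta\alpha^*$, and $V_{A\cup\{g\}}(x)\le\alpha^*x$ for all $x>0$.

The threshold rule of [7] compares an arriving density with the agent's *entire* value. Density-Cap instead counts, at each threshold $x$, only goods of density at most $x$. It suffices to test the densities that occur in $A\cup\{g\}$, so the rule runs in polynomial time. It needs no knowledge of the minimum density and never compares different agents' values.

**Theorem 7.1.** *Let $\varepsilon\in(0,1)$, $\delta\in(0,1/2]$, and $\beta\ge1$. Consider any budget instance of density spread at most $\gamma$, with arbitrary agent-specific additive values and sizes. Bid-Lottery with Density-Cap always keeps every agent's bundle within size $\beta$. With probability at least $1-\delta$, its allocation is $(1-\varepsilon)\alpha^*$-FEF$k$ with respect to the unit budgets, where*

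$$k=O\Big(\frac1\varepsilon\log\frac{n\gamma}{\varepsilon\delta}\Big).$$

*Proof sketch.* Integrating the caps bounds the size of a bundle by $\alpha^*(1+\ln\gamma)$. Let $x$ be the largest threshold that caused agent $i$ to refuse a small good. Her goods of density at most $x$ are worth almost $\alpha^*x$, which covers the low-density part of any feasible set. She bid for every small good of higher density, so Lemma 6.1 lets her remaining goods cover the high-density part. A feasible set contains few large goods, and these are removed. The full proof is in Appendix D.

By Theorems 4.2(a) and 7.1, $\alpha^*$ is exactly the supremum of the factors attainable for every $\delta>0$ with some $k$ independent of the arrival sequence. For $\beta=1$, $n\ge2$, and fixed $\varepsilon$, Theorems 4.1 and 4.2(b) show that the order $\log(n\gamma/\delta)$ of $k$ cannot be improved.

None of our algorithms uses $T$, so each guarantee holds after any fixed round. The high-probability guarantees hold after all rounds simultaneously if $\delta$ is replaced by $\delta/T$ in the bound on $k$.

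## 8 Conclusion and Future Work

Against an oblivious adversary, and up to logarithmically many goods, single-agent competitive guarantees carry over to feasible envy in the three settings above. For budget constraints, heterogeneous preferences and sizes leave the limiting factor unchanged.

Three questions remain open here. We do not know whether the dependence on the correlation gap in Theorem 5.1 is necessary, or whether Corollary 5.3 has a high-probability version for matroids. We also do not settle the exact deterministic FEF1 factor for small goods with common valuations and agent-specific sizes, raised in [7]. Theorem 4.1 does not cover that case.

## A Omitted Proofs for Section 4

### A.1 Proof of Theorem 4.1

We use a randomized form of the standard nested-interval adversary. Let $h=4k+1$ and $M>h/\alpha$. Form $\lfloor n/2\rfloor$ disjoint pairs of agents, and release one block of $h$ goods for each pair in turn.

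For a pair $(i,j)$, draw independent uniform labels $z_1,\dots,z_h\in\{-1,+1\}$. The $t$-th good of its block has

$$v_i(g_t)=M^{x_t},\qquad v_j(g_t)=M^{-x_t},\qquad\text{where }x_t=\sum_{s<t}z_s2^{h-s}.$$

For $i$ and $j$, its size is $\sigma$ times its value. The constant $\sigma>0$ does not depend on the labels and is small enough that the whole block always fits. Every other agent has value $0$ and size $\beta+1$ for this good, and so cannot receive it. The density spread is $1$. For $n=2$, all sizes tend to zero with $\sigma$.

For $s<t$ we have

$$z_s(x_t-x_s)\ge2^{h-s}-\sum_{s<s'<t}2^{h-s'}\ge1.$$

Hence $i$ values every good labelled $-1$ at least $M$ times as much as every good labelled $+1$. The reverse holds for $j$.

Call the pair *unlucky* if $i$ receives no good labelled $-1$ and $j$ receives no good labelled $+1$. Suppose this happens. Some label occurs at least $2k+1$ times, and by symmetry we may assume it is $-1$. Then $j$ or charity holds $k+1$ goods with this label, and they form a feasible set for $i$. After any $k$ removals, the remaining value for $i$ is positive and at least $(M/h)\,v_i(A_i)$. This violates $\alpha$-FEF$k$.

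Now fix the algorithm's coins and the labels of earlier blocks. The recipient of $g_t$ is determined by $z_1,\dots,z_{t-1}$. Whoever the recipient is, at least one value of $z_t$ is consistent with the pair being unlucky. The pair is therefore unlucky with conditional probability at least $2^{-h}$. The overall success probability is at most $(1-2^{-h})^{\lfloor n/2\rfloor}$, and by averaging the same bound holds for some fixed choice of labels.

Finally, if this bound is at least $1-\delta\ge1/2$, then $\lfloor n/2\rfloor2^{-h}\le-\ln(1-\delta)\le2\delta$. ∎

### A.2 Proof of Theorem 4.2

Choose integers $Q>k$ and $M\ge1$, and let $\xi=\gamma^{1/M}$. All goods have size $1/Q$. For $\ell=0,\dots,M$, level $\ell$ consists of $\lceil(n\beta+1)Q\rceil$ goods of value $\xi^\ell/Q$. Stopping after any level gives an admissible instance, and the algorithm cannot tell in advance where the input stops.

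The agents hold at most $n\beta Q$ goods in total, so charity receives at least $Q$ goods of each level. After level $\ell$, therefore,

$$f_1^k(A_C)\ge(1-k/Q)\,\xi^\ell.\tag{2}$$

Let $y_\ell$ be the total size that agent 1 receives at level $\ell$. Her value after that level is $w_\ell=\sum_{m\le\ell}y_m\xi^m$. Set $w_{-1}=0$.

**(a)** Summing geometric series gives

$$(1-\xi^{-1})\sum_{\ell<M}\frac{w_\ell}{\xi^\ell}+\frac{w_M}{\xi^M}=\sum_\ell y_\ell\le\beta.$$

Let $\alpha'=\alpha$ for a guarantee in expectation, and $\alpha'=(1-\delta)\alpha$ for a guarantee with probability $1-\delta$. In both cases, (2) gives $\mathbb E w_\ell\ge\alpha'(1-k/Q)\xi^\ell$. Hence

$$\alpha'(1-k/Q)\big(1+M(1-\gamma^{-1/M})\big)\le\beta.$$

Letting $Q,M\to\infty$ proves the claim.

**(b)** We may assume $\alpha>0$. Take $Q=2k$ and $M=8k$. By (2), success after level $\ell$ requires $w_\ell\ge\alpha\xi^\ell/2$.

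In any run, at most $2k$ levels have $y_\ell>0$. At all other levels $w_\ell=w_{\ell-1}$, and $\sum_\ell w_{\ell-1}/\xi^\ell\le1/(\xi-1)$. So at most $2k+2/(\alpha(\xi-1))$ levels are successful in any run.

The expected number of successful levels exceeds $4k$, and hence $\alpha k(\xi-1)\le1$. Since $\xi-1\ge\frac12\big(\frac{\ln\gamma}{8k}\big)^2$, we obtain $k\ge\alpha(\ln\gamma)^2/128$. ∎

## B Omitted Proofs for Section 5

### B.1 Proof of Theorem 5.1

Let $Y$ contain each $g_t$ independently with probability $1/q_t$, and put $\Lambda_i=\mathbb E f_i(Y)$. Below, $O_i$ denotes the final set of goods offered to $i$.

**Lemma B.1.** *Each $O_i$ is distributed as $Y$ and is independent of $\omega_i$. For $i\ne j$, the pairs $(\omega_i,O_i)$ and $(\omega_j,O_j)$ are independent.*

*Proof.* Condition on all seeds and all offers before round $t$. This fixes $W_t$ and the committee. Write $q=q_t$. A committee member receives an offer with probability

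$$\frac1{q^2}+\Big(1-\frac1{q^2}\Big)\frac1{q+1}=\frac1q.$$

Two given members both receive one with probability $1/q^2$. Every other agent's offer is an independent coin with probability $1/q$.

Thus any two agents' offer indicators in round $t$ are, conditionally, independent Bernoulli variables with mean $1/q_t$. Since $q_t$ is deterministic, this conditional law does not depend on what we conditioned on. By the chain rule, the two seeds and the two agents' $2T$ offer indicators are mutually independent. The same argument applies to a single agent. ∎

**Lemma B.2.** $\mathbb E v_i(A_i)\ge c_i\Lambda_i/7$.

*Proof.* Condition on $(\omega_i,O_i)$. This fixes the claimed set $D=P_i(O_i)$. Since $v_i$ is XOS, there is a nonnegative additive function $a\le v_i$ with $a(D)=v_i(D)$.

For $g_t\in D$, let $Z_t$ be the number of other claimants. Whether $j\ne i$ claims $g_t$ is determined by $(\omega_j,O_j)$. By Lemma B.1, this event has conditional probability $\pi_{j,t}/q_t$. Since $\mu_t<3(q_t+1)\le6q_t$, the conditional expectation of $Z_t$ is less than $6$.

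The draws in step 6 affect no offers or claims. Given all seeds and offers, agent $i$ therefore receives $g_t$ with probability $1/(1+Z_t)$. By Jensen's inequality, her probability of receiving it given $(\omega_i,O_i)$ is at least $1/7$. Thus

$$\mathbb E[v_i(A_i)\mid\omega_i,O_i]\ge\mathbb E[a(A_i)\mid\omega_i,O_i]\ge v_i(D)/7.$$

Finally, $O_i$ is independent of $\omega_i$, so competitiveness gives $\mathbb E v_i(D)\ge c_i\,\mathbb E f_i(O_i)=c_i\Lambda_i$. ∎

**Lemma B.3.** $\mathbb E f_i(A_C)\le\kappa_i\Lambda_i$.

*Proof.* We show that $\Pr[g_t\in A_C]\le1/q_t$. This is trivial if $q_t=1$, so assume $q_t\ge2$. Then $\mu_t\ge3q_t$.

By Lemma B.1, the events $\{j\in W_t\}$ have probabilities $\pi_{j,t}$ and are pairwise independent. Hence $|W_t|$ has mean $\mu_t$ and variance at most $\mu_t$. If $|W_t|>q_t$, some committee member receives an offer and claims the good. Chebyshev's inequality now gives

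$$\Pr[g_t\in A_C]\le\Pr[|W_t|\le q_t]\le\frac{\mu_t}{(2\mu_t/3)^2}\le\frac3{4q_t}.$$

The independent set with the marginals of $A_C$ can therefore be coupled to lie inside $Y$. The lemma follows from the correlation gap and the monotonicity of $f_i$. ∎

**Lemma B.4.** *For $k=\lceil\log_2n\rceil+5$, we have $\mathbb E\max_jf_i^k(A_j)\le5\Lambda_i$.*

*Proof.* We use the following inequality of Talagrand [12, Theorem 3.1.1]. Let $\mathcal A$ be an event in a product probability space, and let $d\ge2$ be an integer. For a point $x$, let $\Delta(x)$ be the minimum, over $y^1,\dots,y^d\in\mathcal A$, of the number of coordinates $t$ with $x_t\notin\{y^1_t,\dots,y^d_t\}$. Then

$$\Pr[\Delta\ge m]\le d^{-m}\Pr[\mathcal A]^{-d}.$$

Apply this to the indicator vector of $Y$, with $\mathcal A=\{Z:f_i(Z)\le d\Lambda_i\}$. Markov's inequality gives $\Pr[\mathcal A]\ge1-1/d$, so $\Pr[\mathcal A]^{-d}\le4$. If $\Delta(Y)\le k$, then all but at most $k$ goods of $Y$ are covered by $d$ members of $\mathcal A$. Subadditivity then gives $f_i^k(Y)\le d^2\Lambda_i$. Therefore

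$$\Pr[f_i^k(Y)>d^2\Lambda_i]\le4d^{-(k+1)}.$$

Each $A_j$ lies inside $O_j$, which is distributed as $Y$. Taking a union bound over $j$ and integrating the tail,

$$\mathbb E\max_jf_i^k(A_j)\le\Lambda_i\Big(4+4n\sum_{d\ge2}(2d+1)d^{-(k+1)}\Big)\le\Lambda_i\Big(4+10n\sum_{d\ge2}d^{-k}\Big).$$

Since $k\ge5$, we have $\sum_{d\ge2}d^{-k}\le2^{-k}\big(1+\frac2{k-1}\big)\le\frac32\cdot2^{-k}$. As $2^k\ge32n$, the bound is at most $5\Lambda_i$. ∎

By Lemmas B.3 and B.4, the expectation on the right of (1) is at most $(\kappa_i+5)\Lambda_i$. Lemma B.2 completes the proof of Theorem 5.1. ∎

### B.2 Proof of Corollary 5.2

The lower bound is Theorem 5.1. For the upper bound, take $n=1$ and an algorithm satisfying (1) with factor $\alpha\in(0,1]$. Subadditivity gives $f_1(G)\le v_1(A_1)+f_1(A_C)$ in every run. Taking expectations yields $f_1(G)\le(1+1/\alpha)\,\mathbb E v_1(A_1)$. The algorithm is thus a selection rule with ratio $\alpha/(1+\alpha)\ge\alpha/2$. ∎

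### B.3 Proof of Corollary 5.3

Let $m=\lfloor\log_2\gamma\rfloor+2$. Agent $i$ draws a uniform residue modulo $m$. She accepts a positively valued good whenever $\lfloor\log_2v_i(g)\rfloor$ has that residue and the good keeps her accepted set feasible.

The integers $\lfloor\log_2v_i(g)\rfloor$ lie among $m$ consecutive values, so goods with the same residue differ in value by a factor of less than $2$. On any subsequence, the rule accepts a maximal feasible subset of the chosen class. This subset is worth at least a $1/(2p)$ fraction of the best feasible subset of that class. By subadditivity, the rule is $1/(2pm)$-competitive.

For additive values on a $p$-system, the correlation gap is at most $p+1$ [13, Lemma 4.5]. Theorem 5.1 now gives the stated factor. Optimality follows from Theorem 4.2(a) with $\beta=1$, whose instances have cardinality constraints and values within a factor $\gamma$. ∎

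## C Omitted Proofs for Section 6

### C.1 Proof of Lemma 6.1

Write $L=L_{ij}$.

**Bounded weights.** Let each $a(g_t)\in[0,1]$ be determined by the draws before round $t$. We claim that, for every $\lambda>0$,

$$\Pr[a(L)>(1+\eta)a(A_i)+\lambda]\le e^{-\eta\lambda/3}.\tag{3}$$

Track $\exp\big(\frac\eta3[a(L)-(1+\eta)a(A_i)]\big)$ over time. It can increase only in a round in which both $i$ and $j$ bid. In such a round, put $x=\eta a(g_t)/3\le\eta/3$. The quantity is multiplied by $e^x$ if $j$ wins, by $e^{-(1+\eta)x}$ if $i$ wins, and by $1$ otherwise. The first two outcomes are equally likely, and

$$e^x+e^{-(1+\eta)x}\le2-\eta x+3x^2\le2.$$

The process is therefore a supermartingale starting at $1$. Markov's inequality gives (3).

**A fixed family of tests.** List $H$ as $h_1,h_2,\dots$ in nonincreasing order of value for $i$. Let $m=\lceil n\ln(2/\delta)\rceil$ and $m'=\min\{m,|H|\}$. Given the past, each good enters $O_i$ with probability at least $1/n$. Hence, if $|H|\ge m$, the set $O_i$ contains one of $h_1,\dots,h_m$ except with probability $(1-1/n)^m\le\delta/2$.

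For a positive integer $\lambda$, let $\ell_0=\lceil\log_2(\lambda/\zeta)\rceil$. For each $1\le p\le m'$, apply (3) to the following weights:

- the indicator of $\{h_1,\dots,h_p\}$;
- the function $\min\{b,\theta\}/\theta$, for each $\theta=2^{-\ell}v_i(h_p)$ with $0\le\ell\le\ell_0$.

There are at most $m(\ell_0+2)$ tests. Choose $\lambda=\lceil K\eta^{-1}\ln(n/(\eta\zeta\delta))\rceil$ for a sufficiently large absolute constant $K$. Then $m(\ell_0+2)e^{-\eta\lambda/3}\le\delta/2$. With probability at least $1-\delta$, none of the bad events above occurs, and we assume this from now on.

**Removing goods.** Let $h_1,\dots,h_p$ be the longest initial segment of the list that avoids $O_i$, possibly empty. Then $p\le m'$. Since $A_i\subseteq O_i$, the indicator test shows that $L$ contains at most $\lambda$ of these goods. Put them in $X$.

If $p=|H|$, the remaining weight is zero and we are done. Otherwise $p+1\le m'$ and $u=v_i(h_{p+1})$, and every remaining good of $L$ has weight at most $u$.

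If at most $2\lambda$ goods remain, add them all to $X$. Otherwise add the $2\lambda$ heaviest, and let $\theta^*\le u$ be the smallest of their weights. Let $\theta$ be the smallest number $2^{-\ell}u$, with $0\le\ell\le\ell_0$, that is at least $\theta^*$. Then $\theta\le2\theta^*+\zeta u/\lambda$, and $\theta$ is one of the tested values.

Every good of $L\setminus X$ has weight at most $\theta$, and each of the last $2\lambda$ removed goods has $\min\{b,\theta\}\ge\theta^*$. Therefore

$$\begin{aligned}
b(L\setminus X)&\le\sum_{g\in L}\min\{b(g),\theta\}-2\lambda\theta^*\\
&\le(1+\eta)b(A_i)+\lambda\theta-2\lambda\theta^*\\
&\le(1+\eta)b(A_i)+\zeta u.
\end{aligned}$$

In all cases $|X|\le3\lambda$. ∎

### C.2 Proof of Theorem 6.2

Fix $i$ and write $w=v_i(A_i)$. Her rule is deterministic and $A_i=P_i(O_i)$, so $f_i(O_i)\le w/c$ in every run. Since $A_C\subseteq O_i$, this settles the comparison with charity.

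Let $H$ consist of the individually feasible goods that $i$ values positively. For $g_t\in H$, let $b(g_t)$ be its marginal value with respect to her bundle before round $t$, and set $b=0$ elsewhere. Submodularity gives $b(g_t)\le v_i(g_t)$. Also $b(A_i)\le w$ and $u\le f_i(O_i)\le w/c$.

Apply Lemma 6.1 to every ordered pair of agents, with $\eta=\varepsilon/2$, $\zeta=c\varepsilon/2$, and failure probability $\delta/n^2$. With probability at least $1-\delta$, every pair has a set $X$ of the required cardinality such that

$$b(L_{ij}\setminus X)\le(1+\varepsilon)w.$$

Let $S\subseteq A_j$ be feasible for $i$, and put $S'=S\setminus(O_i\cup X)\subseteq L_{ij}\setminus X$. Goods of $S'$ outside $H$ have value zero. By submodularity, marginal values only decrease as her bundle grows, so

$$v_i(S')\le v_i(A_i\cup S')\le w+b(S')\le(2+\varepsilon)w.$$

It follows that

$$v_i(S\setminus X)\le f_i(O_i)+v_i(S')\le(1/c+2+\varepsilon)\,w.$$

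For additive valuations $v_i(S')=b(S')$, which saves one copy of $w$. ∎

## D Omitted Proofs for Section 7

### D.1 Proof of Theorem 7.1

Fix agent $i$ and omit her index from $v$, $s$, and $\rho$. Let $H=\{g:v(g)>0,\ s(g)\le\eta\alpha^*\}$. These goods are individually feasible, so their densities lie in $[\rho_0,\gamma\rho_0]$ for some $\rho_0>0$. Write $V=V_{A_i}$ and $w=v(A_i)$ for the final bundle.

**Capacity.** We have $V(x)=0$ for $x<\rho_0$, and the caps give $V(x)\le\alpha^*\min\{x,\gamma\rho_0\}$. Hence

$$s(A_i)=\sum_{g\in A_i}\frac{v(g)}{\rho(g)}=\int_0^\infty\frac{V(x)}{x^2}\,dx\le\alpha^*(1+\ln\gamma)\le\beta.$$

Her bundle only grows, so the bound holds in every round.

**Refused goods.** Let $R=(H\cap O_i)\setminus A_i$ be the set of goods in $H$ for which she did not bid. For each $g\in R$, choose a threshold $x_g$ whose cap would have been violated by accepting $g$. Her bundle satisfied all caps at that time, so $x_g\ge\rho(g)$. It follows that $v(g)=\rho(g)s(g)\le\eta\alpha^*x_g$, and thus

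$$V(x_g)>(1-\eta)\alpha^*x_g.\tag{4}$$

Since $\eta<1/3$, this also shows that $v(g)\le w$. Hence every good in $O_i\cap H$ has value at most $w$. In the notation of Lemma 6.1, $u\le w$.

If $R=\varnothing$, put $\bar x=0$. Otherwise, let $\bar x$ be the smallest integer power of $1+\eta$ that is at least $\max_{g\in R}x_g$. Every good of $R$ has density at most $\bar x$. By (4) and the monotonicity of $V$,

$$\bar x\le\frac{1+\eta}{(1-\eta)\alpha^*}\,V(\bar x).\tag{5}$$

**Lost goods.** As $x$ ranges over $0$ and the integer powers of $1+\eta$, there are at most $J=3+\log_{1+\eta}\gamma$ distinct sets $H_x=\{g\in H:\rho(g)>x\}$. These sets are determined by the input.

Apply Lemma 6.1 to every ordered pair of agents and every such set. Use the weights $b=v$ on $H_x$ and $b=0$ elsewhere, with $\zeta=\eta$ and failure probability $\delta/(n^2J)$. With probability at least $1-\delta$, all the conclusions hold. In particular they hold at the random threshold $\bar x$. For each $j\ne i$, there is then a set $X_j$ of $O(\varepsilon^{-1}\log(nJ/(\varepsilon\delta)))$ goods such that

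$$v\big((L_{ij}\cap H_{\bar x})\setminus X_j\big)\le(1+\eta)\big(w-V(\bar x)\big)+\eta w.\tag{6}$$

**The comparison.** Let $r\ne i$ be a recipient, and let $S\subseteq A_r$ satisfy $s(S)\le1$. Remove from $S$ all goods of size greater than $\eta\alpha^*$. There are at most $1/(\eta\alpha^*)\le3(1+\ln\gamma)/\varepsilon$ of them. If $r$ is an agent, also remove $X_r$. Since $J=O(1+\varepsilon^{-1}\ln\gamma)$, the total number of removals is $O(\varepsilon^{-1}\log(n\gamma/(\varepsilon\delta)))$.

Call the remaining set $S'$. Its positively valued goods lie in $H$. Those of density at most $\bar x$ are worth at most $\bar x$ in total, because $s(S')\le1$.

Those of higher density belong to neither $R$ nor $A_i$, so they lie outside $O_i$. If $r=C$, there are none, because $A_C\subseteq O_i$. If $r$ is an agent, they lie in $(L_{ir}\cap H_{\bar x})\setminus X_r$. In both cases their value is at most the right-hand side of (6). Combining this with (5),

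$$\begin{aligned}
v(S')&\le\frac{1+\eta}{(1-\eta)\alpha^*}V(\bar x)+(1+\eta)\big(w-V(\bar x)\big)+\eta w\\
&\le\frac{1+2\eta}{(1-\eta)\alpha^*}\,w\ \le\ \frac{w}{(1-3\eta)\alpha^*}.
\end{aligned}$$

Since $3\eta=\varepsilon$, the allocation is $(1-\varepsilon)\alpha^*$-FEF$k$. ∎
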